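# The price of backtracking on the residual norm for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for symmetric nonlinear equations that accept a trial point when its residual norm passes a test, and otherwise learn only that the test failed. Trial points are arbitrary, all derivatives are available at accepted points, and the squared residual may rise by a total of $E$ times its initial value. We count the trials needed to halve the residual, in the worst case over all dimensions. For positive definite Jacobians with condition number $\kappa\ge3$, the optimal count has order $\kappa/\sqrt{1+E}$ when $E\le\kappa/\ln^2\kappa$. For uniformly positive definite, Lipschitz Jacobians and fixed $E$, it has order $1+\sqrt h$, where $h$ is the Kantorovich parameter. For bounded, uniformly nonsingular Jacobians, at least a constant times $\kappa^2/((1+E)\ln\kappa)$ trials are needed, even with only one negative eigenvalue.

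*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C53, 90C60.

*Key words and phrases.* Symmetric nonlinear equations, norm descent, line search, evaluation complexity, lower bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with a symmetric Jacobian, so that $F=\nabla f$ for some function $f$. Our subject is the cost of solving

$$F(x)=0. \tag{1}$$

Methods designed for (1) usually measure progress by $\|F\|$. The BFGS method of Li and Fukushima [7] lets this quantity grow by summable amounts, and Gu, Li, Qi and Zhou [6] made it decrease. Cao [3] put exact products $F'(x_{k+1})(x_{k+1}-x_k)$ into the BFGS formula, and shortened an unsuccessful step $d_k$ until

$$\|F(x_k+\alpha d_k)\|^2\le\|F(x_k)\|^2-\sigma_1\|\alpha F(x_k)\|^2-\sigma_2\|\alpha d_k\|^2 . \tag{2}$$

The analysis in [3] gives global and superlinear convergence for positive definite Jacobians, assuming that the quasi-Newton matrices are accurate along the search directions.

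These works keep a test of type (2) and improve the direction. We ask how much any choice of direction can achieve far from the solution.

Let $\kappa$ be the condition number of the Jacobians. For linear equations, monotone residuals cost nothing: the minimal residual method [13] halves the residual with $O(\sqrt\kappa)$ products in the definite case and $O(\kappa)$ in the indefinite case. For nonlinear definite problems, Nesterov's method [12] retains the order $\sqrt\kappa$, up to a logarithm. If the Jacobian is Lipschitz, accelerated second-order methods need about $h^{2/7}$ steps, up to logarithms [2, 10], with $h$ defined in Section 2. Accelerated methods do not keep the residual monotone, a difficulty discussed in [8]. For indefinite problems, Su, Zhang and Zhao [14] obtain a dimension-free first-order upper bound. Lower bounds for Gauss–Newton methods on general systems are given in [16].

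We consider all deterministic methods that accept or reject trial points by the residual norm and use no further information from a rejected point. They may use all derivatives at accepted points. The increases of $\|F\|^2$ may add up to $E\|F(x_0)\|^2$. We prove the following about the number of trials needed to halve the residual when the dimension is unrestricted.

(a) For positive definite Jacobians, the optimal number has order $\kappa/\sqrt{1+E}$, for $\kappa\ge3$ and $0\le E\le\kappa/\ln^2\kappa$. Thus, under (2) or a summable relaxation of it, no Newton or quasi-Newton direction improves on the gradient iteration by more than a constant factor in the worst case.

(b) For uniformly positive definite, Lipschitz Jacobians of unrestricted norm, and fixed $E$, the optimal number has order $1+\sqrt h$. It is attained by the regularized Newton method of [4, 9], which we show to be norm descent for a suitable regularization constant.

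(c) For bounded, uniformly nonsingular Jacobians, the number is at least a constant times $\kappa^2/((1+E)\ln\kappa)$, even with only one negative eigenvalue. We do not prove a matching upper bound.

For fixed $E$, the bounds in (a) and (c) are the squares of those for linear equations, apart from the logarithm. We know of no earlier lower bounds of these orders for arbitrary directions.

The proofs use a resisting oracle in the manner of Nemirovsky and Yudin [11]. The new point is that the residual at a distant trial point can be kept uncertain without contradicting earlier rejections. Every long accepted step then changes $\|F\|^2$ by a definite amount, while the total variation of $\|F\|^2$ is bounded.

Section 2 defines the class of methods. Section 3 states two algorithms, and Section 4 analyzes them. Sections 5 and 6 prove the lower bounds, and Section 7 discusses their scope.

## 2. Backtracking methods

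Norms are Euclidean, and $u_+=\max\{u,0\}$.

**Definition 2.1.** A *backtracking method with allowance* $E\ge0$ is a deterministic procedure of the following form. It keeps the last accepted point $x$, initially $x_0$, and a number $a$, initially $E\|F(x_0)\|^2$. In each *trial* it chooses any $z\in\mathbb R^n$ and any $\gamma\le\|F(x)\|^2+a$.

- If $\|F(z)\|^2\le\gamma$, then $z$ is accepted, $a$ is reduced by $(\|F(z)\|^2-\|F(x)\|^2)_+$, and $z$ replaces $x$.
- Otherwise the method is told only that $z$ is rejected.

At $x_0$ and at each accepted point, it receives $f$, $F$ and all existing derivatives of $F$. Its choices may depend on all earlier answers and on the constants of the problem class.

The quantity $\|F(x)\|^2+a$ never increases. Also, the total decrease of $\|F\|^2$ is at most its initial value plus its total increase. So if $x_0,x_1,\dots$ are the accepted points, then

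$$\gamma\le(1+E)\|F(x_0)\|^2,\qquad \sum_k\big|\|F(x_{k+1})\|^2-\|F(x_k)\|^2\big|\le(1+2E)\|F(x_0)\|^2 . \tag{3}$$

*Remark a.* Algorithm 3 of [3] has allowance $0$. So does Newton's method with geometric backtracking on $\|F\|$. The rule $\|F(z)\|^2\le(1+\eta_k)\|F(x_k)\|^2$, with $\eta_k\ge0$ and $\sum\eta_k=\eta$, has allowance $e^\eta-1$.

*Remark b.* Any deterministic method can submit each of its evaluation points with the largest admissible $\gamma$. No rejection occurs until the increases of $\|F\|^2$ along these points exceed $E\|F(x_0)\|^2$ in total. Our lower bounds therefore also show how much the residuals of any faster deterministic method must rise in the worst case.

We use three assumptions, one at a time. Each is imposed on all of $\mathbb R^n$.

**Assumption A.** $mI\preceq F'(x)\preceq MI$, where $m>0$. We put $\kappa=M/m$.

**Assumption B.** $F'(x)\succeq mI$ and $\|F'(x)-F'(z)\|\le L\|x-z\|$, where $m,L>0$. We put $h=L\|F(x_0)\|/m^2$.

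**Assumption C.** Every eigenvalue of $F'(x)$ has modulus in $[m,M]$, where $m>0$. We put $\kappa=M/m$.

Translations and scalings of $x$, and scalings of $F$, preserve $\kappa$, $h$ and $E$. We use them freely.

**Lemma 2.2.** *Let Assumption A hold with $M=1$. Let $f^*$ be the convex conjugate of $f$, and put $D(x,p)=f(x)+f^*(p)-x^Tp$. Then $D(x,\cdot)$ is convex, vanishes at $F(x)$, and satisfies*

$$D(x,p)\ge\tfrac12\|p-F(x)\|^2,\qquad f(x)-\min f\le 2D(x,p)+\kappa\|p\|^2, \tag{4}$$

$$D(z,p)-D(x,p)\le(F(z)-p)^T(z-x)-\tfrac12\|F(z)-F(x)\|^2 . \tag{5}$$

*Proof.* We have $I\preceq\nabla^2f^*\preceq\kappa I$, and $D(x,\cdot)$ attains its minimum $0$ at $F(x)$. This gives the first inequality. For the second, note that $f(x)-\min f=D(x,0)$ and

$$D(x,0)+D(x,2p)-2D(x,p)\le\kappa\|p\|^2 .$$

Finally, the left side of (5) equals $(F(z)-p)^T(z-x)-D(x,F(z))$. $\square$

The next lemma applies Glaeser's inequality for nonnegative functions [5] to a Taylor remainder.

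**Lemma 2.3.** *Under Assumption B,*

$$\|F(x+d)-F(x)-F'(x)d\|^2\le4L\|d\|\,(F(x+d)-F(x))^Td .$$

*Proof.* Fix $d\ne0$ and put $\psi(x)=f(x+d)-f(x)-F(x)^Td$. By convexity,

$$0\le\psi(x)\le(F(x+d)-F(x))^Td .$$

The gradient $\nabla\psi(x)=F(x+d)-F(x)-F'(x)d$ is Lipschitz with constant $\beta=2L\|d\|$. Hence

$$0\le\psi(x-\nabla\psi(x)/\beta)\le\psi(x)-\|\nabla\psi(x)\|^2/(2\beta).\qquad\square$$

## 3. Two methods

The first method is a momentum iteration of Nesterov's type. Its momentum grows as the residual falls.

**Algorithm 3.1** (for Assumption A)

Step 0. Choose $x_0$ and $\ell_0\in[1,\sqrt\kappa]$. Set $w_0=F(x_0)$, $\ell=\ell_0$ and $k=0$.

Step 1. Perform the following update $\lceil48\kappa/\ell\rceil$ times:

$$x_{k+1}=x_k-\frac{F(x_k)+(\ell-1)w_k}{M},\qquad w_{k+1}=w_k+\frac{F(x_{k+1})-w_k}{2\ell},\qquad k:=k+1 .$$

Step 2. Set $\ell:=\min\{2\ell,\sqrt\kappa\}$ and return to Step 1.

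The second method is an inexact form of the regularized Newton iteration in [4, 9].

**Algorithm 3.2** (for Assumption B)

Step 0. Choose $x_0$ and set $k=0$.

Step 1. If $F(x_k)=0$, stop. Otherwise put $\lambda_k=4\sqrt{L\|F(x_k)\|}$ and find $d_k$ with

$$\|(F'(x_k)+\lambda_kI)d_k+F(x_k)\|\le\tfrac12\sqrt{\lambda_km}\,\|d_k\| . \tag{6}$$

Step 2. Set $x_{k+1}=x_k+d_k$ and $k:=k+1$, and return to Step 1.

*Remark c.* The conjugate gradient method reaches (6) in finitely many steps. It needs only the Jacobian-vector products used in [3].

## 4. Global convergence and upper bounds

The potential below combines a linearization error with the norm of an averaged gradient, in the spirit of Wolfe's method [15].

**Lemma 4.1.** *Let Assumption A hold with $M=1$. During one execution of Step 1 of Algorithm 3.1, put $V_k=D(x_k,w_k)+\ell^2\|w_k\|^2$, and let $V$ be its initial value. Then its final value is at most $V/8$, and the increases of $\|F(x_k)\|^2$ add up to at most $6V$.*

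*Proof.* Write $g_k=F(x_k)$, $r=g_k-w_k$ and $e=g_{k+1}-w_k$. Then $x_{k+1}-x_k=-(r+\ell w_k)$. From (5) and the update of $w_k$,

$$D(x_{k+1},w_k)-D(x_k,w_k)\le-\ell e^Tw_k-\tfrac12\|e\|^2-\tfrac12\|r\|^2, \tag{7}$$

$$\ell^2\|w_{k+1}\|^2-\ell^2\|w_k\|^2=\ell e^Tw_k+\tfrac14\|e\|^2 . \tag{8}$$

Convexity gives $D(x_{k+1},w_{k+1})\le(1-\frac1{2\ell})D(x_{k+1},w_k)$. Therefore

$$V_k-V_{k+1}\ge\tfrac1{2\ell}D(x_{k+1},w_{k+1})+\tfrac14\|e\|^2+\tfrac12\|r\|^2 . \tag{9}$$

Put $c=w_k+r/\ell=(x_k-x_{k+1})/\ell$. Monotonicity of $F$ gives $(g_{k+1}-g_k)^Tc\le0$. Hence

$$\|g_{k+1}\|^2-\|g_k\|^2\le\|g_{k+1}-c\|^2=\|e-r/\ell\|^2\le\tfrac32\|e\|^2+3\|r\|^2\le6(V_k-V_{k+1}).$$

This proves the second assertion.

Next, the left side of (7) equals $f(x_{k+1})-f(x_k)+w_k^T(r+\ell w_k)$. Adding (8) shows that each step changes $f(x_k)+\ell^2\|w_k\|^2$ by at most

$$-\tfrac12\|r\|^2-w_k^Tr-\ell\|w_k\|^2\le-\tfrac\ell2\|w_k\|^2 .$$

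By (4) and $\ell^2\le\kappa$, this quantity initially exceeds $\min f$ by at most $2\kappa V/\ell^2$. Imagine the iteration continued indefinitely with the same $\ell$. Then $\sum\ell^2\|w_k\|^2\le4\kappa V/\ell$, while (9) gives

$$\sum D(x_{k+1},w_{k+1})\le2\ell V\le2\kappa V/\ell .$$

Thus $\sum V_{k+1}\le6\kappa V/\ell$. Since $V_k$ is nonincreasing, the first assertion follows. $\square$

**Theorem 4.2.** *Under Assumption A, the increases of $\|F(x_k)\|^2$ in Algorithm 3.1 add up to at most $12\ell_0^2\|F(x_0)\|^2$. For $0<\varepsilon<1$, the algorithm reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within*

$$\frac{96\kappa}{\ell_0}+49\sqrt\kappa\,\Big\lceil2\log_2\frac{2\ell_0}{\varepsilon}\Big\rceil$$

*steps.*

*Proof.* Take $M=1$. Step 2 multiplies the potential by at most $4$. So after $j$ rounds it is at most $2^{-j}\ell_0^2\|F(x_0)\|^2$, and Lemma 4.1 bounds the total increase. By (4), $\|F(x_k)\|^2\le4V_k$, so $\lceil2\log_2(2\ell_0/\varepsilon)\rceil$ rounds suffice. Round $j=0,1,\dots$ has at most $48\kappa/(2^j\ell_0)+49\sqrt\kappa$ steps. $\square$

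**Theorem 4.3.** *Under Assumption B, Algorithm 3.2 satisfies*

$$\|F(x_{k+1})\|^2\le\frac{2\lambda_k}{m+2\lambda_k}\,\|F(x_k)\|^2 . \tag{10}$$

*It is norm descent and halves the initial residual within $3+12\sqrt h$ steps. Unless it terminates, its residuals converge to zero superlinearly.*

*Proof.* We omit the index $k$ and write $g=F(x)$, $g^+=F(x+d)$ and $P=(g^+-g)^Td\ge m\|d\|^2$. By (6),

$$(\lambda+m)\|d\|\le\|g\|+\tfrac14(\lambda+m)\|d\|,$$

so $L\|d\|\le\lambda/12$. Lemma 2.3 and (6) now give

$$\|g^++\lambda d\|^2\le8L\|d\|P+\tfrac12\lambda m\|d\|^2\le\tfrac32\lambda P .$$

Consequently

$$\|g\|^2-\|g^+\|^2=\|g+\lambda d\|^2-\|g^++\lambda d\|^2+2\lambda P\ge\|g+\lambda d\|^2+\tfrac12\lambda m\|d\|^2 .$$

By the Cauchy–Schwarz inequality, the right side is at least $\|g\|^2/(1+2\lambda/m)$. This is (10). It follows that $2\lambda_k/m\le8\sqrt h$ for all $k$, which gives the step count. It also follows that $\lambda_k\to0$, which gives superlinear convergence. $\square$

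## 5. Lower bounds for positive definite Jacobians

From now on $N\ge1$ is an integer, $n\ge2N+1$ and $x_0=0$. We write points as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$. A method *fails for $N$ trials* if every point accepted in its first $N$ trials has residual norm greater than $\frac12\|F(x_0)\|$.

A *wall* is a pair $(T,e)$, where $T\ge0$ and $e\in\mathbb R^{n-1}$ is a unit vector. Let $W$ range over lists of at most $N$ walls with orthonormal directions.

**Lemma 5.1.** *Let $f_W$ be smooth functions with gradients $F_W$, and let $\|F_\emptyset(0)\|=1$. Let $Z\ni0$ be a set outside which $\|F_W\|^2>1+E$ for every $W$. Suppose that, whenever $W'$ arises from $W$ by adding $(T,e)$, and $z=(t,y)\in Z$ has $e^Ty=0$, the following hold.*

*(P1) If $t\le T$, then $f_{W'}=f_W$ near $z$.*

*(P2) If $t\ge T+6$, then $\|F_{W'}(z)\|^2\ge\|F_W(z)\|^2+(t-T)^2/(16N)$.*

*Then, for each backtracking method with allowance $E$, there is a list $W$ for which all points accepted in the first $N$ trials have $t\le20N\sqrt{1+E}$.*

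*Proof.* By (3), trials outside $Z$ are rejected for every $W$, so we disregard them. We construct $W$ and a number $T$ during the run, starting from $W=\emptyset$ and $T=0$. We maintain three properties:

- all answers given so far are correct for $f_W$;
- all accepted points have $t\le T$;
- no trial point has $T<t<T+6$.

Let $t_i$ be the first coordinates of the trials made so far. To *advance to $t$* means to replace $T$ by the least number $\ge t$ outside all intervals $(t_i-6,t_i)$.

Consider a trial $z=(t,y)$ with threshold $\gamma$, and put $s=t-T$. If $s\le0$, answer according to $f_W$. If $0<s<6$, do the same and advance to $t$.

If $s\ge6$, choose a unit vector $e$ orthogonal to the directions in $W$ and to the $y$-parts of all trials, including this one. This is possible since $n-1\ge2N$. Form $W'$ by adding $(T,e)$. Earlier answers remain correct for $f_{W'}$: trials with $t_i\le T$ are unaffected by (P1), and the others were rejected and remain so by (P2). There are two cases.

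- If $\|F_{W'}(z)\|^2>\gamma$, replace $W$ by $W'$ and reject $z$.
- Otherwise $z$ is accepted for both lists. By (P2), for one of them the squared residual at $z$ differs from the last accepted value by at least $s^2/(32N)$. Keep that list, accept $z$, and advance to $t$.

The three properties are preserved.

By (3), the trials of the last kind satisfy $\sum s^2\le32N(1+2E)$, and hence $\sum s\le8N\sqrt{1+E}$. Trials with $0<s<6$ contribute at most $6N$ to $T$. All remaining growth of $T$ takes place inside the intervals $(t_i-6,t_i)$, whose total length is at most $6N$. Thus $T\le20N\sqrt{1+E}$. $\square$

Fix a convex $C^\infty$ function $K$ with $K(u)=0$ for $u\le-1$ and $K(u)=u$ for $u\ge1$. Then

$$0\le K'\le1,\qquad 0\le K(u)\le u_++1,\qquad K(u)-uK'(u)\ge0 .$$

The last inequality holds because $K-uK'$ vanishes for $|u|\ge1$ and has derivative $-uK''$.

**Theorem 5.2.** *Let $N\le(\kappa-1)/(320\sqrt{1+E})$ and $n\ge2N+1$. Every backtracking method with allowance $E$ fails for $N$ trials on some $C^\infty$ mapping that satisfies Assumption A with this $\kappa$.*

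*Proof.* Put $\mu=2/(\kappa-1)$, $\alpha=N^{-1/2}$ and $\Phi(u)=\int_{-\infty}^uK$. For $W=\{(T_j,e_j)\}$ define

$$f_W(t,y)=-t+\frac\mu2(t^2+\|y\|^2)+\alpha^2\sum_j\Phi(u_j),\qquad u_j=t-T_j-2-\frac{e_j^Ty}{\alpha}.$$

With $b_j=(\alpha,-e_j)$ we have

$$F_W=(-1+\mu t,\ \mu y)+\alpha\sum_jK(u_j)b_j,\qquad F_W'=\mu I+\sum_jK'(u_j)b_jb_j^T .$$

The Gram matrix of the $b_j$ has norm at most $1+N\alpha^2=2$. So Assumption A holds with $m=\mu$ and $M=2+\mu=\kappa\mu$.

Take $Z=\mathbb R^n$. Property (P1) is clear. For (P2), let $s=t-T\ge6$. The first component of $F_W(z)$ is at least $-1$, and its component along $e$ is zero. The new wall therefore raises the squared residual by at least

$$\alpha^2(s-2)^2-2\alpha^2(s-2)\ge\frac{2s^2}{9N}.$$

By Lemma 5.1, for some $W$ all accepted points have $t\le20N\sqrt{1+E}\le1/(8\mu)$. At such a point let $\mathcal J=\{j:K(u_j)\ne0\}$ and $v=(1,\alpha\sum_{j\in\mathcal J}e_j)$. For $j\in\mathcal J$ we have $v^Tb_j=0$ and $e_j^Ty\le\alpha t$. Hence

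$$v^TF_W=-1+\mu t+\mu\alpha\sum_{j\in\mathcal J}e_j^Ty\le-\tfrac34 .$$

Since $\|v\|\le\sqrt2$, we get $\|F_W\|>\frac12=\frac12\|F_W(0)\|$. $\square$

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $N\le c\sqrt{h/(1+E)}$ and $n\ge2N+1$. Every backtracking method with allowance $E$ fails for $N$ trials on some $C^\infty$ mapping that satisfies Assumption B with this $h$.*

*Proof.* Let $\mu>0$, and put

$$\alpha=\frac1{4\sqrt N},\qquad R=2+\frac1\mu,\qquad\rho=\sqrt{1+\|y\|^2},$$

$$q_j=(e_j^Ty+\alpha)^2,\qquad k_j=\rho\,K\Big(\frac{t-T_j-2}{\rho}\Big),\qquad\Psi=\sum_jq_jk_j .$$

With constants $C_1$ and $\Lambda$ to be chosen, define

$$f_W(x)=-t+\frac\mu2t^2+\frac\Lambda2\|y\|^2+\Psi(x)+C_1K(\|x\|-R)^3 .$$

*Smoothness and convexity.* The function $(\tau,\rho)\mapsto\rho K(\tau/\rho)$ is homogeneous of degree one, and is linear on each of the sets $\tau\ge\rho$ and $\tau\le-\rho$. So its derivatives of order $i=1,2,3$ are $O(\rho^{1-i})$. The same bounds hold for $\rho(y)$, and hence for $k_j$, with absolute constants.

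Also $\sum_jq_j\le(\|y\|+\frac14)^2$. In unit directions, the absolute values of the first derivatives of the $q_j$ sum to $O(\rho)$, and those of the second derivatives sum to at most $2$. The product rule shows that the third derivative of $\Psi$ is bounded by an absolute constant. Since $k_j\ge0$ and $\partial_t^2k_j\ge0$, it also gives

$$(a,v)^T\nabla^2\Psi\,(a,v)\ge-C_0\rho\,\|v\|(|a|+\|v\|) \tag{11}$$

for all $(a,v)\in\mathbb R\times\mathbb R^{n-1}$, with $C_0$ absolute.

The radial function $K(\|x\|-R)^3$ is convex, and its third derivative is bounded by an absolute constant. For $\|x\|\ge2R$ its Hessian is at least $\frac34\|x\|I$, and $\rho\le2\|x\|$. So with $C_1=6C_0$ it compensates (11) in that region. For $\|x\|\le2R$, the right side of (11) is at least $-\frac\mu2a^2-\frac\Lambda2\|v\|^2$ once $\Lambda$ is large.

Thus Assumption B holds with $m=\mu/2$ and an absolute constant $L$, independent of $\Lambda$. Since $\|F_W(0)\|=1$, we take $\mu=2\sqrt{L/h}$.

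*Hypotheses of Lemma 5.1.* Let $Z=\{\|y\|\le\frac14\}$. For $t\ge0$ we have $\partial_tf_W\ge-1+\mu t$. So $\|F_W\|^2>1+E$ whenever $\mu t>2+E$. Moreover,

$$y^T\nabla_yk_j\ge0,\qquad y^T\nabla q_j\ge-\alpha^2/2,\qquad k_j\le t_++\rho .$$

Hence

$$y^T\nabla_yf_W\ge\Lambda\|y\|^2-(t_++\rho)/32 .$$

For large $\Lambda$, this gives $\|F_W\|^2>1+E$ at the remaining points outside $Z$, for all $W$.

On $Z$ we have $\rho<2$, so (P1) holds. If $s=t-T\ge6$, the new wall adds $(\alpha^2,\,2\alpha(s-2)e)$ to $F_W(z)$. As in Theorem 5.2, the squared residual rises by at least

$$\alpha^2\big(4(s-2)^2-2\big)\ge\frac{s^2}{16N}.$$

This is (P2).

*Conclusion.* Take $c=1/(320\sqrt L)$, with the absolute constant $L$ above. For some $W$, all accepted points lie in $Z$ and have $t\le1/(8\mu)$. At these points the radial term has nonpositive $t$-derivative. Therefore

$$\partial_tf_W\le-1+\tfrac18+\sum_jq_j\le-\tfrac58 .\qquad\square$$

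**Corollary 5.4.** *Consider the least number of trials in which a backtracking method with allowance $E$ is guaranteed to halve the residual in every dimension.*

*(i) Under Assumption A, with $\kappa\ge3$ and $0\le E\le\kappa/\ln^2\kappa$, this number is $\Theta(\kappa/\sqrt{1+E})$, with absolute constants.*

*(ii) Under Assumption B, for each fixed $E\ge0$, it is $\Theta(1+\sqrt h)$.*

*Proof.* The lower bounds follow from Theorems 5.2 and 5.3, since at least one trial is always needed. For the upper bound in (i) with $E<12$, use the step $x-F(x)/M$, which multiplies the residual norm by at most $1-1/\kappa$. For $E\ge12$, use Theorem 4.2 with $\ell_0=\sqrt{E/12}$ and the largest admissible thresholds. No trial is rejected, and $\sqrt\kappa\ln\kappa\le\kappa/\sqrt E$. For (ii), use Theorem 4.3. $\square$

## 6. A lower bound for indefinite Jacobians

In Theorem 5.2 the squared slopes of all the walls add up to at most one. A single negative eigenvalue allows much steeper walls, provided that they are coupled suitably.

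Let $0<\mu\le\frac16$, and put

$$H=\frac1{4\mu},\qquad S=1+\lceil\log_2(12N)\rceil,\qquad\alpha=S^{-1/2}.$$

For $i=0,\dots,S-1$, cut $[0,H]$ into $2^i$ equal intervals, called the *windows* of level $i$. For a window $I$, let $\omega_I$ be the continuous function that equals $1$ to the left of $I$, equals $0$ to its right, and is affine on $I$.

Give each window a *cap* $c_I\in[0,\alpha|I|/2]$. Give the windows with positive caps orthonormal directions $e_I\in\mathbb R^{n-1}$. On the box $\mathcal P=\{\pi=\sum\pi_Ie_I:0\le\pi_I\le c_I\}$ define

$$\sigma(t,\pi)=\alpha\sum_{i=0}^{S-1}\ \max_{I\text{ of level }i}\pi_I\omega_I(t),$$

$$Q(t,\pi)=\frac\alpha2\sum_I|I|\pi_I-\int_t^\infty\sigma(u,\pi)\,du-\frac12\|\pi\|^2 .$$

The function $\sigma$ is nonnegative. It is convex and $1$-Lipschitz in $\pi$, and it is nonincreasing and $\frac12$-Lipschitz in $t$. Hence $Q(t,\cdot)$ is $1$-strongly concave. Put

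$$f(t,y)=t-\mu t^2+\frac\mu2\|y\|^2+\max_{\pi\in\mathcal P}\{Q(t,\pi)-\pi^Ty\}. \tag{12}$$

The maximizer $\pi$ is unique, so $f$ is continuously differentiable, with gradient

$$F(t,y)=\big(1-2\mu t+\sigma(t,\pi),\ \mu y-\pi\big). \tag{13}$$

**Lemma 6.1.** *Let $0\le T\le H$, and call the windows contained in $[T,H]$ free. Let $z=(t,y)$, with $y$ orthogonal to the directions of the free windows.*

*(i) If $t\le T$, then $f(z)$ and $F(z)$ are the same as if all free caps were zero.*

*(ii) If $t>T$, then $\|F(z)\|$ is independent of the free directions and nondecreasing in each free cap. For a window $I\subset[T,t]$, raising $c_I^2$ raises $\|F(z)\|^2$ by the same amount.*

*Proof.* Fix a level, and set $\pi_I=0$ for all its windows contained in $[\max\{t,T\},H]$. The functions $\omega$ of the earlier windows of this level vanish on each such $I$. So the integral in $Q$ drops by at least

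$$\alpha\sum\pi_I\int_I\omega_I=\frac\alpha2\sum|I|\pi_I,$$

where the sums run over the windows in question. The term $\pi^Ty$ is unchanged. Thus the objective in (12) does not decrease, and these $\pi_I$ vanish at the maximizer. This proves (i).

If $t>T$, only windows beginning before $t$ remain. At most one of them in each level has $\omega_I\not\equiv0$ on $[t,\infty)$. So the maximization separates, and $\pi_I$ is the projection onto $[0,c_I]$ of

$$\frac{\alpha|I|}2-\alpha\int_t^\infty\omega_I-e_I^Ty .$$

By (13),

$$\|F(z)\|^2=\Big(1-2\mu t+\alpha\sum_I\pi_I\omega_I(t)\Big)^2+\Big\|\mu y-\sum_{I\text{ not free}}\pi_Ie_I\Big\|^2+\sum_{I\text{ free}}\pi_I^2 .$$

If some $\omega_I(t)\ne0$, then $t<H$ and $1-2\mu t>0$. This gives the monotonicity. For $I\subset[T,t]$ we have $\pi_I=c_I$ and $\omega_I(t)=0$, which completes (ii). $\square$

Let $\mathcal U$ be the set of symmetric matrices with exactly one negative eigenvalue and all singular values in $(\mu/3,6)$. It is open and connected, and contains $J=\operatorname{diag}(-1,1,\dots,1)$. The next lemma smooths $f$ and makes its Hessians uninformative at prescribed points. The latter idea also appears in [1].

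**Lemma 6.2.** *For every finite set $X$ there is $\tilde f\in C^\infty$, with $\nabla^2\tilde f\in\mathcal U$ everywhere, such that near each $z\in X$*

$$\tilde f(z+u)=f(z)+F(z)^Tu+\tfrac12u^TJu .$$

*Proof.* By the minimax theorem, the function $g(t,p)=\min_y\{f(t,y)-p^Ty\}$ equals

$$t-\mu t^2+\max_{\pi\in\mathcal P}\Big\{Q(t,\pi)-\frac{\|\pi+p\|^2}{2\mu}\Big\}.$$

If $\hat\pi$ is the maximizer, then

$$\partial_tg=1-2\mu t+\sigma(t,\hat\pi),\qquad\nabla_pg=-(\hat\pi+p)/\mu .$$

The objective is $1/\mu$-strongly concave. Changing $t$ by $\tau$ adds to it a $|\tau|$-Lipschitz function of $\pi$, and so moves $\hat\pi$ by at most $\mu|\tau|$. Also, $f(t,\cdot)$ is $\mu$-strongly convex with a $(1+\mu)$-Lipschitz gradient. Hence $\nabla g$ is Lipschitz, and almost everywhere

$$-1\le\partial_t^2g\le-\mu,\qquad\|\partial_t\nabla_pg\|\le1,\qquad\tfrac12I\preceq-\nabla_p^2g\preceq\mu^{-1}I . \tag{14}$$

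Symmetric mollifications $g_\nu$ satisfy (14) and converge uniformly to $g$ as $\nu\to0$. The functions $f_\nu(t,y)=\max_p\{g_\nu(t,p)+p^Ty\}$ are smooth and converge uniformly to $f$. With $b=\partial_t\nabla_pg_\nu$ and $B=(-\nabla_p^2g_\nu)^{-1}$, implicit differentiation gives

$$(a,v)^T\nabla^2f_\nu\,(a,v)=\partial_t^2g_\nu\,a^2+(v+ab)^TB(v+ab).$$

The map $(a,v)\mapsto(a,v+ab)$ and its inverse have squared norm at most $(3+\sqrt5)/2<3$. So all the Hessians $\nabla^2f_\nu$ lie in one compact subset of $\mathcal U$. In particular they are bounded, and so $\nabla f_\nu\to F$.

We make three changes in fixed disjoint balls around the points $z\in X$. First, add an affine function times a cutoff to restore the value $f(z)$ and the gradient $F(z)$. For small $\nu$, this changes the Hessian arbitrarily little.

Second, cut off the second-order Taylor remainder in a small ball. This also changes the Hessian arbitrarily little. The function is now quadratic near $z$, with some Hessian $A\in\mathcal U$.

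Finally, take a smooth path $A(\tau)$ in $\mathcal U$ that equals $J$ for $\tau\le-2$ and $A$ for $\tau\ge-1$. Replace $u^TAu$ by $u^TA(\eta\ln\|u\|)u$, with $\eta>0$. This affects only the ball $\|u\|\le e^{-1/\eta}$. There the new Hessian is $A(\eta\ln\|u\|)+O(\eta)$, which lies in $\mathcal U$ for small $\eta$. $\square$

**Theorem 6.3.** *Let $(1+2E)N\log_2(48N)\le10^{-7}\kappa^2$ and $n\ge2N+1$. Every backtracking method with allowance $E$ fails for $N$ trials on some $C^\infty$ mapping that satisfies Assumption C with this $\kappa$ and whose Jacobian has exactly one negative eigenvalue everywhere.*

*Proof.* Take $\mu=18/\kappa$, so that $\mu\le\frac16$ and $H=\kappa/72$. The shortest windows have length $\delta$, where $H/(24N)<\delta\le H/(12N)$.

Start with $T=0$ and all caps zero. To *raise* $I$ means to add $\delta|I|/(4S)$ to $c_I^2$. After $|I|/\delta$ raises the cap has its largest value, and we call $I$ *full*. Only free windows will be raised, and at most one per trial.

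A window with positive cap receives its direction when it ceases to be free, or at the end of the run. The direction is chosen orthogonal to the earlier directions and to the $y$-parts of all trials made so far. This is possible because $n-1\ge2N$. Lemma 6.1 then applies to each trial, with the value of $T$ at that time and with every later value.

At $x_0$ and at accepted points, we report the values (12) and (13), the Jacobian $J$, and zero higher derivatives. Note that $F(0)=(1,0)$.

For a trial $z=(t,y)$ with threshold $\gamma$, put $\bar t=\min\{t,H\}$ and $s=\bar t-T$. If $s\ge2\delta$, choose a window $I\subset[T,\bar t]$ with $|I|>s/4$. We distinguish three cases.

1. If $s\le0$, answer with the current caps.
2. If $0<s<2\delta$, or if $I$ is full, set $T=\bar t$ and answer with the current caps.
3. Otherwise raise $I$ tentatively. If now $\|F(z)\|^2>\gamma$, keep the raise and reject $z$. If not, $z$ is accepted with or without the raise. For one of these choices, its squared residual differs from the last accepted value by at least $\delta|I|/(8S)>\delta s/(32S)$. Make that choice, set $T=\bar t$, and accept $z$.

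Rejections in case 3 remain valid by Lemma 6.1(ii). After any other trial, either $t\le T$ or no window is free. So $f(z)$ and $F(z)$ never change again. Apply Lemma 6.2 to the final $f$, with $X$ consisting of $0$ and all trial points. The resulting mapping $\nabla\tilde f$ lies in the stated class and reproduces all the answers.

It remains to bound $T$. Steps with $s<2\delta$ contribute at most $2N\delta$. A full window is used in case 2 at most once, and contributes at most $4\delta$ for each of its raises. These steps therefore contribute at most $4N\delta$. By (3), case 3 contributes at most $32S(1+2E)/\delta$. Since $S\le\log_2(48N)$, the hypothesis gives

$$T\le6N\delta+\frac{32S(1+2E)}{\delta}\le\frac H2+\frac{768NS(1+2E)}{H}<H .$$

So every accepted point has $t<H$. By (13), the first component of its residual exceeds $\frac12$. $\square$

## 7. Final remarks

For positive definite Jacobians, backtracking with a fixed allowance has the worst-case cost of the unaccelerated gradient or regularized Newton method. Under Assumption A, and in the range of Corollary 5.4, a speedup by a large factor $\ell$ requires a total increase of order $\ell^2\|F(x_0)\|^2$, and this much suffices.

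The lower bounds concern deterministic methods and the first halving of the residual, in dimension at least $2N+1$. They are compatible with eventual superlinear convergence. Methods that interpolate rejected residual norms, or that evaluate $F$ at auxiliary points, are covered only through Remark b.

Theorem 6.3 imposes no uniform modulus of continuity on $F'$. We have not shown that it is sharp, and it does not determine the complexity of indefinite symmetric equations for unrestricted methods.
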